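\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\val}{\operatorname{val}}

\title{Beyond lexicographic order: Asymptotically complete symmetry breaking for graphs with $n-1$ inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer program over a graph space contains up to $n!$ copies of each graph. The usual remedy is to add lexicographic constraints, whose strength is measured by enumeration for small $n$. This paper studies large $n$. We prove that lexicographic constraints over neighborhoods leave $\Theta(n^{(1+\log_2 n)/2})$ copies per graph on average. No polynomial-size family of row-wise or column-wise lex-leader constraints improves the leading term of this exponent. For acyclic digraphs, the successor constraints of Zhang and Misener leave exponentially many copies, and their conjectured strengthening is invalid. In contrast, we give $n-1$ linear inequalities, with polynomially bounded coefficients and no extra variables, that keep every graph and leave only $1+o(1)$ copies on average. The same inequalities work for connected graphs, strongly and weakly connected digraphs, and acyclic digraphs.
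\end{abstract}

\section{Introduction}\label{sec:intro}
Integer programming (IP) over graph spaces is used in molecular design \citep{zhang2023}, Bayesian optimization \citep{bogrape}, and neural architecture search \citep{nasgoat}. These problems concern unlabeled graphs, whereas their decision variables describe labeled ones. Ideally, a few extra constraints would leave one solution per isomorphism class. Achieving this exactly, with constraints generated in polynomial time, would place graph isomorphism in coNP \citep{anders2024}, which is a long-standing open problem. Compact constraints are therefore compared by their \emph{redundancy ratio} \citep{heule2019}, i.e., the number of feasible graphs divided by the number of isomorphism classes.

Zhang and Misener \citep{zm2025} encode graph spaces together with reachability and shortest paths, and break symmetry with $n-1$ inequalities that order neighbor sets or successor sets lexicographically. They count the remaining solutions in five spaces for $n\le 7$. In constraint programming, the same neighborhood constraints \citep{codish2019} are the starting point of a search for stronger compact constraints \citep{itzhakov2016,codish2025,codish2026}. The measured ratios grow with $n$, e.g., from $3.87$ at $n=7$ to $48.97$ at $n=12$ for the neighborhood constraints over all graphs \citep{codish2025}. These works raise three questions: (i) how fast does the ratio grow, (ii) can more lexicographic constraints stop the growth, and (iii) can any small linear system in the original variables reach ratio $1+o(1)$, preferably without exponentially large coefficients?

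This paper answers all three. Our main result is a single system of $n-1$ inequalities with coefficients $O(n^4)$ whose ratio is $1+O(n^{-1/3})$ on each of the five spaces. The system expresses the labeling rule of Babai, Erd\H{o}s and Selkow \citep{bes1980}. That rule is known to succeed on almost all graphs, but this does not bound the ratio, since one exceptional graph may contribute up to $n!$ solutions. We bound the total contribution of the exceptions, under conditions that also cover acyclic digraphs (DAGs), whose edges are dependent. We then prove that lexicographic constraints have superpolynomial ratio on all five spaces, as shown in Table \ref{tab:summary}. For undirected graphs, even $2^{n^{0.99}}$ row-wise lex-leader constraints leave a ratio of $n^{\Omega(\log n)}$. Finally, we disprove Conjecture 1 of \citep{zm2025}.

\textbf{Paper structure:} Section \ref{sec:degrees} presents the inequalities and bounds their ratio. Section \ref{sec:lex} analyzes lexicographic constraints, settles the conjecture, and discusses related work. Section \ref{sec:conclusion} concludes.

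\begin{table}[h]
\centering
\caption{Redundancy ratios on $n$ nodes. An st-DAG is a DAG with one source and one sink. The lexicographic constraints are those of \citep{zm2025}.}
\label{tab:summary}
\begin{tabular}{cccc}
\toprule
Space & Description & Lexicographic & Eq.~\eqref{eq:new}\\
\midrule
$\mathcal G_n^{C}$ & connected undirected graphs & $\Theta(n^{(1+\log_2 n)/2})$ & $1+O(n^{-1/3})$\\
$\mathcal G_n^{S}$ & strongly connected digraphs & $\Omega(n^{(1+\log_{4/3} n)/2})$ & $1+O(n^{-1/3})$\\
$\mathcal G_n^{W}$ & weakly connected digraphs & $\Omega(n^{(1+\log_{4/3} n)/2})$ & $1+O(n^{-1/3})$\\
$\mathcal G_n^{D,W}$ & weakly connected DAGs & $2^{\Omega(n)}$ & $1+O(n^{-1/3})$\\
$\mathcal G_n^{D,st}$ & st-DAGs & $2^{\Omega(n)}$ & $1+O(n^{-1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Symmetry Breaking using Degrees}\label{sec:degrees}
Let $[n]=\{0,\dots,n-1\}$ and $N=\binom n2$, and write $\log$ for $\log_2$. Estimates are for sufficiently large $n$. Graphs have node set $[n]$ and no loops, and $A_{u,v}\in\{0,1\}$ indicates the edge $u\to v$. Undirected graphs have $A_{u,v}=A_{v,u}$. A \emph{space} is a set of graphs closed under isomorphism.

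\begin{definition}
Fix a system of constraints. An indexing of $G$ is a bijection from its nodes to $[n]$. It is feasible if the relabeled graph satisfies the system. Let $X(G)$ be the number of feasible indexings. The system is valid if $X(G)\ge1$ for all $G$. Its ratio $\rho$ on a space $\mathcal G$ is the number of graphs in $\mathcal G$ satisfying it, divided by the number of isomorphism classes in $\mathcal G$.
\end{definition}

For $G$ uniform in $\mathcal G$, double counting shows that exactly $|\mathcal G|\cdot\E X/n!$ graphs satisfy the system. Every class has at most $n!$ members, so a valid system satisfies:
\begin{equation}\label{eq:count}
\frac{|\mathcal G|}{n!}\le\#\text{classes}\le\frac{|\mathcal G|}{n!}\cdot\E X,\qquad 1\le\rho\le\E X
\end{equation}

Let $B_{u,v}$ be the number of edges between $u$ and $v$, i.e., $A_{u,v}$ for undirected graphs and $A_{u,v}+A_{v,u}$ for digraphs. Fix an integer $\ell\ge1$ and call nodes $0,\dots,\ell-1$ \emph{anchors}. Define the degree of each node and the score of each non-anchor by:
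\begin{equation*}
D_v=\sum_{u\ne v}B_{u,v},\qquad f_v=2^{\ell+1}\cdot D_v+\sum_{u<\ell}2^{\ell-1-u}\cdot B_{u,v}
\end{equation*}
The last sum is the \emph{signature} of $v$. It is less than $2^{\ell+1}$, so scores compare degrees first and signatures second. Both $D_v$ and $f_v$ are linear in $A$, and our constraints are:
\begin{equation}\label{eq:new}
\begin{aligned}
D_v&\ge D_{v+1},&&\forall v\in[n-1],~v<\ell\\
f_v&\ge f_{v+1},&&\forall v\in[n-1],~v\ge\ell
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:valid}
Eq.~\eqref{eq:new} is valid for all undirected graphs and all digraphs.
\end{lemma}
\begin{proof}
Sort the nodes by non-increasing degree. Keep the first $\ell$ in place and sort the others by non-increasing score. The degrees remain sorted.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\ell=\lceil4\log n\rceil$, so that all coefficients in Eq.~\eqref{eq:new} are integers of absolute value $O(n^4)$. On all undirected graphs, all digraphs, all DAGs, and each space in Table \ref{tab:summary}, we have $\E X=1+O(n^{-1/3})$, and hence $\rho=1+O(n^{-1/3})$.
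\end{theorem}

\subsection{General Conditions}\label{subsec:general}
We first give two conditions on a random graph $G$ and prove that they suffice. For a sequence $a=(a_0,\dots,a_{\ell-1})$ of distinct nodes, let $f^a_v$ be the score of $v$ when $a_i$ serves as anchor $i$. Write $G-S$ for the graph obtained by deleting the nodes in $S$.

\textbf{Condition $(\mathcal C_1)$:} Ties are unlikely. For every sequence $a$, every set $S$ disjoint from $a$, and every map $\mu$ from $S$ to the nodes outside $S\cup a$:
\begin{equation*}
\PP\bigl(f^a_u=f^a_{\mu(u)},~\forall u\in S\bigm|G-S\bigr)\le q^{|S|}
\end{equation*}

\textbf{Condition $(\mathcal C_2)$:} Every node has many free edges. A \emph{template} declares each possible edge present, absent, or free. We require that $G$ can be generated by drawing a random template and then deciding its free edges by independent fair coins. Moreover, for some constant $c>0$, every node is incident to at least $cn$ free edges with probability $1-e^{-\Omega(n)}$.

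\begin{theorem}\label{thm:general}
Let $\ell=O(\log n)$. If $G$ satisfies Conditions $(\mathcal C_1)$ and $(\mathcal C_2)$ with $q\le n^{-2-\varepsilon}$ for a constant $\varepsilon>0$, then Eq.~\eqref{eq:new} has:
\begin{equation*}
\E X=1+O\bigl(n^2q+n^{-1/2}\log^5n\bigr)
\end{equation*}
\end{theorem}

The difficulty is that the anchors depend on the same edges as the scores. We handle this by counting approximate choices of anchors, which requires two propositions.

\begin{proposition}\label{prop:binomial}
Let $Z$ be binomial with parameters $m=\Theta(n)$ and $1/2$, and let $0\le g=O(\log n)$. There is $\theta_0=O(\sqrt{\log n/n})$ such that, for every integer $x$:
\begin{equation*}
\PP(Z=x)\le\theta_0\cdot\PP(Z>x+g)+n^{-2}
\end{equation*}
\end{proposition}
\begin{proof}
Let $\lambda=\sqrt{m\ln n}$. If $x>m/2+\lambda$, Hoeffding's inequality gives $\PP(Z=x)\le n^{-2}$. So assume $0\le x\le m/2+\lambda$, and let $b=\lfloor m/(16\lambda)\rfloor\le\lambda$. For $x\le y<x+b$:
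\begin{equation*}
\frac{\PP(Z=y+1)}{\PP(Z=y)}=\frac{m-y}{y+1}\ge\frac{m/2-2\lambda}{m/2+2\lambda}\ge1-\frac{8\lambda}{m}
\end{equation*}
Thus each of $x+1,\dots,x+b$ has probability at least $\PP(Z=x)/2$. Take $\theta_0=2/(b-g)$.
\end{proof}

In the next two statements, $H$ has between $n/2$ and $n$ nodes and is generated from a fixed template with $\Omega(n)$ free edges at every node. Let $\ell,h=O(\log n)$ be integers with $h\ge0$, and let $K=4\ell$. List the nodes of $H$ by non-increasing degree, resolving ties by name. A \emph{gap} is the difference between two consecutive degrees, and it is \emph{small} if it is at most $h$. Let $s$ be the number of small gaps among the first $K$ gaps.

\begin{proposition}\label{prop:gaps}
There is $\theta=O(n^{-1/2}\log^5n)$ such that $\PP(s\ge t)\le\theta^t$ for all $1\le t\le3\ell+1$.
\end{proposition}
\begin{proof}
For a set $S$ of $t$ nodes, let $z_0\ge z_1\ge\cdots$ be the degrees in $H-S$, and define:
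\begin{equation*}
W_S=\bigcup_{i=0}^{K}\{z_i,z_i+1,\dots,z_i+t(h+2)\}
\end{equation*}
This set has at most $w=(K+1)(t(h+2)+1)=O(\log^3n)$ elements, each at least $z_K$. Let $E_S$ be the event that the degrees in $H$ satisfy $D_u\in W_S$ for all $u\in S$.

If $s\ge t$, then some $E_S$ occurs. To see this, choose $t$ small gaps among the first $K$, and let $S$ consist of their upper nodes. For $u\in S$, let $v$ be the first later node outside $S$. Then $0\le D_u-D_v\le th$, and $v$ has some rank $i\le K$ among the nodes outside $S$, counting from $0$. Deleting $S$ lowers each of their degrees, and hence each order statistic, by at most $2t$. So $z_i\le D_v\le z_i+2t$, which gives $D_u\in W_S$.

Fix $S$ and condition on all edges except those between $S$ and its complement. Then $W_S$ is fixed, and the degrees $D_u$, $u\in S$, are independent shifted binomials with $\Theta(n)$ trials. Call $u$ \emph{high} if $D_u>z_K+2t$. Under this conditioning, Proposition \ref{prop:binomial} gives:
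\begin{equation*}
\PP(D_u\in W_S)\le w\cdot\bigl(\theta_0\cdot\PP(u\text{ is high})+n^{-2}\bigr)
\end{equation*}
A high node has larger degree than all but at most $K$ nodes outside $S$. It therefore belongs to the set $U$ of the first $K+t$ nodes of $H$. Multiply over $u\in S$, expand the product, and remove the conditioning:
\begin{equation*}
\PP(E_S)\le w^t\sum_{S'\subseteq S}\theta_0^{|S'|}\cdot n^{-2(t-|S'|)}\cdot\PP(S'\subseteq U)
\end{equation*}
The set $U$ does not depend on the choice of $S$, and $\sum_{|S'|=i}\PP(S'\subseteq U)=\binom{K+t}{i}$. Each $S'$ of size $i$ lies in at most $n^{t-i}$ sets $S$. Therefore:
\begin{equation*}
\PP(s\ge t)\le w^t\sum_{i=0}^{t}\bigl((K+t)\theta_0\bigr)^i\cdot n^{-(t-i)}\le\Bigl(w\cdot\bigl((K+t)\theta_0+n^{-1}\bigr)\Bigr)^t\qedhere
\end{equation*}
\end{proof}

Call a sequence $a$ of $\ell$ distinct nodes \emph{$h$-leading} if $D_{a_i}\ge D_v-h$ for all $i$ and all $v\notin\{a_0,\dots,a_i\}$. Let $Y_h(H)$ count these sequences.

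\begin{lemma}\label{lem:leading}
$\E Y_h(H)=1+O(n^{-1/2}\log^5n)$.
\end{lemma}
\begin{proof}
We always have $1\le Y_h\le n^\ell$. Cut the sorted list into blocks at the gaps that are not small. An $h$-leading sequence must exhaust each block before entering the next. If $s\le3\ell$, one of the $3\ell+1$ gaps following the $\ell$-th through $K$-th nodes is not small. Then only blocks within the first $K$ nodes are used. Their sizes $b_j$ satisfy $\sum_j(b_j-1)\le s$, so $Y_h\le\prod_jb_j!\le(s+1)!$. Proposition \ref{prop:gaps} yields:
\begin{equation*}
\E Y_h\le1+\sum_{t=1}^{3\ell}(t+1)!\cdot\theta^t+n^\ell\cdot\theta^{3\ell+1}=1+O(\theta)
\end{equation*}
where we use $\ell\theta\to0$ and $n\theta^3\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
A feasible indexing consists of a $0$-leading sequence $a$, followed by the other nodes in non-increasing order of $f^a$. Hence $X(G)$ counts the pairs $(a,\sigma)$ in which $a$ is $0$-leading and $\sigma$ is a permutation that fixes each node of $a$ and preserves $f^a$.

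For a permutation $\sigma$, let $\mu(u)$ be the smallest node in the cycle of $u$, and let $S=\{u\mid\mu(u)\ne u\}$. The restriction of $\sigma$ to $S$ determines $\sigma$, since it omits just one arc of each cycle. Thus at most $n^{|S|}$ permutations give the same $S$.

If $(a,\sigma)$ is counted, then $a$ avoids $S\cup\mu(S)$, and $f^a_u=f^a_{\mu(u)}$ for all $u\in S$. Moreover, $a$ is $2|S|$-leading in $G-S$, which is an event depending only on $G-S$. Condition $(\mathcal C_1)$ therefore gives:
\begin{equation}\label{eq:expansion}
\E X\le\sum_{S\subseteq[n]}(nq)^{|S|}\cdot\E Y_{2|S|}(G-S)
\end{equation}
Let $j_0=\lceil\ell/\varepsilon\rceil=O(\log n)$ and split the sum.

\textbf{Case I:} $|S|\le j_0$. Apply Lemma \ref{lem:leading} to $G-S$ for each template that has at least $cn$ free edges at every node. The other templates contribute at most $n^\ell e^{-\Omega(n)}$. So the term $S=\emptyset$ is $1+O(n^{-1/2}\log^5n)$, and the remaining terms sum to $O(\sum_{j\ge1}(n^2q)^j)=O(n^2q)$.

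\textbf{Case II:} $|S|>j_0$. Using $Y_{2|S|}\le n^\ell$, these terms sum to at most:
\begin{equation*}
n^\ell\sum_{j>j_0}(n^2q)^j\le2n^2q\cdot n^{\ell-\varepsilon j_0}\le2n^2q
\end{equation*}
Adding the two cases gives the upper bound, and Lemma \ref{lem:valid} gives $\E X\ge1$.
\end{proof}

\subsection{Undirected Graphs and Digraphs}

\begin{proposition}\label{prop:independent}
Fix $0<p\le1/2$. If the edges of a graph or digraph are independent, with arbitrary probabilities in $[p,1-p]$, then Conditions $(\mathcal C_1)$ and $(\mathcal C_2)$ hold with $q=(1-p)^\ell$.
\end{proposition}
\begin{proof}
The graph $G-S$ determines the signature of each $\mu(u)$. For digraphs, condition also on the edges directed from $S$ to $a$. A tie then prescribes all $\ell$ variables $A_{a_i,u}$ for each $u\in S$, which proves $(\mathcal C_1)$. For $(\mathcal C_2)$, independently declare an edge of probability $p_e$ free with probability $2p$, present with probability $p_e-p$, and absent otherwise. The claim follows from Hoeffding's inequality.
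\end{proof}

\begin{remark}
This also gives a smoothed guarantee. Start from any graph, flip each edge variable independently with fixed probability $p$, and take $\ell=\lceil3p^{-1}\ln n\rceil$. Then the expected number of feasible indexings is $1+o(1)$.
\end{remark}

\begin{remark}
For uniform undirected graphs, coefficients $O(n^{3/2+\varepsilon})$ already give $\rho\to1$. After exposing the edges from $S$ to $a\cup\mu(S)$, the degrees of $\mu(S)$ are fixed. There are $m\ge(n-\ell)/2$ nodes outside $a\cup\mu(S)$. Expose the nodes of $S$ in turn. The $i$-th has $m-i$ unexposed edge variables, so it reaches a prescribed degree with probability at most $(m-i+1)^{-1/2}$. These factors multiply to at most $(e/m)^{|S|/2}$. Hence $q=O(2^{-\ell}n^{-1/2})$, and $\ell=\lceil(3/2+\varepsilon)\log n\rceil$ suffices.
\end{remark}

\subsection{Acyclic Digraphs}
The edges of a uniform DAG are dependent. They become independent once we condition on reachability.

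\begin{proposition}\label{prop:dag}
A uniform DAG satisfies Conditions $(\mathcal C_1)$ and $(\mathcal C_2)$ with $q=(2/3)^\ell$.
\end{proposition}
\begin{proof}
Fix the edges on all pairs except $\{u,v\}$. This pair may be left empty. At least one of its two orientations is also allowed, since the other edges cannot form paths in both directions. Thus $B_{u,v}\in\{0,1\}$ and:
\begin{equation}\label{eq:energy}
\PP(B_{u,v}=1\mid\text{all other pairs})\in\{1/2,2/3\}
\end{equation}
The ties in $(\mathcal C_1)$ prescribe $\ell|S|$ values of $B$, so the chain rule gives $q=(2/3)^\ell$.

Next, condition on the reachability relation, which is a partial order. The DAGs with this relation are exactly those containing all its cover pairs and an arbitrary subset of its other comparable pairs. This defines a template whose free edges are the comparable non-cover pairs.

By Eq.~\eqref{eq:energy}, each degree stochastically dominates a binomial with parameters $n-1$ and $1/2$. Also, any $t$ given nodes are pairwise nonadjacent with probability at most $2^{-\binom t2}$. With probability $1-e^{-\Omega(n)}$, all degrees are therefore at least $n/3$ and all antichains have at most $n/12$ nodes. The nodes covering $v$ form an antichain, as do those covered by $v$. Hence every node $v$ is incident to at least $n/6$ free edges.
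\end{proof}

Let $g_n$ and $s_n$ count labeled DAGs and st-DAGs, respectively. We use the following result of Robinson \citep{robinson1973} and Stanley \citep{stanley1973}, where $M>0$ and $\zeta\approx1.488$ are constants:
\begin{equation}\label{eq:robinson}
g_n\sim\frac{n!\cdot2^{N}}{M\zeta^n}
\end{equation}

\begin{proposition}\label{prop:st}
$s_n=\Omega(g_n)$.
\end{proposition}
\begin{proof}
A uniform DAG has $n2^{n-1}g_{n-1}/g_n=O(1)$ sources on average, and equally many sinks. Take a DAG with $i$ sources and $j$ sinks. Add a new source pointing to all old sources and to any subset of the other old nodes, and add a new sink symmetrically. There are $2^{2n-i-j}$ choices. Choosing the two new labels and applying Jensen's inequality gives $s_{n+2}=\Omega(n^2\cdot2^{2n}\cdot g_n)=\Omega(g_{n+2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For uniform graphs, digraphs, and DAGs, Propositions \ref{prop:independent} and \ref{prop:dag} give $n^2q\le n^{2-4\log(3/2)}\le n^{-1/3}$. Theorem \ref{thm:general} then gives $\E(X-1)=O(n^{-1/3})$.

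Since $X-1\ge0$, this bound persists in any subspace of probability $\Omega(1)$. A uniform graph or digraph joins every ordered pair by a path of length two, except with probability at most $n^2(3/4)^{n-2}$. This covers $\mathcal G_n^C$, $\mathcal G_n^S$, and $\mathcal G_n^W$. Proposition \ref{prop:st} covers $\mathcal G_n^{D,st}\subseteq\mathcal G_n^{D,W}$. Finally, apply Eq.~\eqref{eq:count}.
\end{proof}

\section{Limits of Lexicographic Constraints}\label{sec:lex}
By Theorem \ref{thm:main} and Eq.~\eqref{eq:count}, each space $\mathcal G$ above has $(1+o(1))|\mathcal G|/n!$ isomorphism classes. It remains to count feasible graphs. Write $L=\log n$. For $U\subseteq[n]$, let $\val(U)=\sum_{u\in U}2^{n-1-u}$. Of two different sets, the one containing the smallest element of their symmetric difference has the larger value.

\subsection{Neighborhood Constraints}
With $\mathcal N(v)$ denoting the neighbor set, the constraints of \citep{zm2025} are:
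\begin{equation}\label{eq:lex}
\val(\mathcal N(v)\backslash\{v+1\})\ge\val(\mathcal N(v+1)\backslash\{v\}),\qquad\forall v\in[n-1]
\end{equation}
For digraphs, they are applied to the underlying undirected graph.

\begin{theorem}\label{thm:lex}
The ratio of Eq.~\eqref{eq:lex} is $\Theta(n^{(1+\log n)/2})$ on $\mathcal G_n^C$ and on all undirected graphs. It is $\Omega(n^{(1+\log_{4/3}n)/2})$ on $\mathcal G_n^S$ and $\mathcal G_n^W$.
\end{theorem}

Read the upper triangle of a symmetric matrix $A$ either row by row or column by column, and let $\succeq$ compare the resulting words lexicographically. For a permutation $\tau$, set $A^\tau_{u,v}=A_{\tau(u),\tau(v)}$. The \emph{lex-leader constraint} of $\tau$ is $A\succeq A^\tau$ \citep{crawford1996}. For $\tau=(v~~v+1)$, the first changed entry in either reading order comes from the smallest $u\ne v,v+1$ with $A_{u,v}\ne A_{u,v+1}$. So this constraint is exactly the $v$-th inequality in Eq.~\eqref{eq:lex}.

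For a permutation group $\Gamma$, call $A$ a \emph{$\Gamma$-leader} if $A\succeq A^\tau$ for all $\tau\in\Gamma$. All our lower bounds for neighborhoods use the following observation.

\begin{proposition}\label{prop:leaders}
A $\Gamma$-invariant set $\mathcal E$ of graphs contains at least $|\mathcal E|/|\Gamma|$ $\Gamma$-leaders. The same holds for digraphs compared by their underlying graphs.
\end{proposition}
\begin{proof}
Each orbit has at most $|\Gamma|$ members and contains a leader.
\end{proof}

Given $k$, let $\Gamma_k$ be the group fixing each node of $[k]$. For $0\le i\le k$, let $C_i$ be the set of nodes outside $[k]$ adjacent to all nodes of $[i]$, and let $c_i=|C_i|$. A $\Gamma_k$-leader satisfies Eq.~\eqref{eq:lex} for all $v\ge k$. Hence, for every $m\ge k$, its nodes $m,\dots,n-1$ are sorted by their adjacency to $[m]$. In particular:
\begin{equation}\label{eq:cells}
C_i=\{k,\dots,k+c_i-1\},\qquad\forall\,0\le i\le k
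\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lex}]
\textbf{Lower bound:} Consider a uniform graph, or the underlying graph of a uniform digraph. Its edges are independent with probability $p=1/2$ or $p=3/4$, respectively. Let $k=\lfloor\log_{1/p}n\rfloor-k_0$ for a large constant $k_0$. Let $\mathcal E$ be the $\Gamma_k$-invariant event that:
\begin{itemize}
\item[(a)] $[k]$ is a clique, and the graph is connected (strongly, for digraphs);
\item[(b)] $C_i\ne C_{i+1}$ for all $i<k$;
\item[(c)] $C_k\ne\emptyset$, and no node of $C_k$ is adjacent to all other nodes of $C_k$.
\end{itemize}
Condition on $[k]$ being a clique. Connectivity fails with probability $o(1)$. Property (b) fails with probability at most $\sum_{i<k}\exp(-(n-k)(1-p)p^i)$, which is small when $k_0$ is large. The size $c_k$ is binomial with mean at least $(1-o(1))p^{-k_0}$, and given $c_k\ge1$, property (c) fails with probability at most $c_kp^{c_k-1}$. So $\PP(\mathcal E)\ge p^{\binom k2}/2$ for a suitable $k_0$.

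Every $\Gamma_k$-leader in $\mathcal E$ also satisfies Eq.~\eqref{eq:lex} for $v<k$. Indeed, both $v$ and $v+1$ are adjacent to all of $[v]$. By Eq.~\eqref{eq:cells}, node $v$ is adjacent to all of $v+2,\dots,k+c_{v+1}-1$, while (b) or (c) shows that $v+1$ misses one of them. Proposition \ref{prop:leaders} gives:
\begin{equation*}
\rho=\Omega\Bigl(\frac{n!}{(n-k)!}\cdot p^{\binom k2}\Bigr)=\Omega\bigl(n^{(1+\log_{1/p}n)/2}\bigr)
\end{equation*}

\textbf{Upper bound:} For a uniform graph, let $x_v\in[0,1]$ have binary digits $A_{0,v},\dots,A_{v-1,v}$, followed by independent fair bits. The $x_v$ are independent and uniform. Suppose Eq.~\eqref{eq:lex} holds. Then the number formed by the first $v$ digits of $x_{v+1}$ is at most that of $x_v$, so $x_{v+1}\le x_v+2^{-v}$. Thus $y_v=x_v+2^{1-v}$ is non-increasing.

Let $k\ge1$ be maximal such that $[k]$ is a clique, and put $m=n-k$ and $\eta=2^{-k-1}$. If $k<n$, the first $k$ digits of $x_k$ are not all ones, and Eq.~\eqref{eq:lex} passes this property to all later nodes. So $x_v\le1-2\eta$ for $v\ge k$. It follows that $y_k,\dots,y_{n-1}$ lie in $[0,1+2\eta]$ and that at most two of them exceed $1-\eta$. Such non-increasing sequences have volume at most:
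\begin{equation*}
\sum_{i\le\min(2,m)}\frac{(3\eta)^i(1-\eta)^{m-i}}{i!\,(m-i)!}\le\frac{e^{-\eta m}}{m!}\sum_{i\le2}(4\eta m)^i=O\Bigl(\frac1{m!}\Bigr)
\end{equation*}
The event that $[k]$ is a clique is independent of $x_k,\dots,x_{n-1}$. Summing over $k$ and multiplying by $n!$ gives:
\begin{equation*}
\rho=O\Bigl(\sum_kn^k2^{-\binom k2}\Bigr)=O\Bigl(2^{(L+1/2)^2/2}\sum_k2^{-(k-L-1/2)^2/2}\Bigr)=O\bigl(n^{(1+L)/2}\bigr)\qedhere
\end{equation*}
\end{proof}

\begin{remark}
For undirected graphs, add $2^nD_v$ to the left side of Eq.~\eqref{eq:lex} and $2^nD_{v+1}$ to the right side. The result is valid, since the largest matrix among the degree-sorted indexings satisfies it. It also implies Eq.~\eqref{eq:new}. This one term therefore reduces the ratio from $\Theta(n^{(1+\log n)/2})$ to $1+o(1)$.
\end{remark}

\subsection{Arbitrary Lex-Leader Constraints}
One may try to strengthen Eq.~\eqref{eq:lex} by using more permutations. The next theorem shows that every family of polynomial size still has ratio at least $n^{(1/2-o(1))\log n}$.

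\begin{theorem}\label{thm:leader}
Let $T$ be any set of permutations of $[n]$. Let $\rho_T$ be the ratio of the constraints $A\succeq A^\tau$, $\tau\in T$, on $\mathcal G_n^C$ or on all undirected graphs. Fix $0<\alpha<1$ and $0<\beta<2$.
\begin{itemize}
\item[(i)] In row-wise order, $|T|\le2^{n^\alpha}$ implies $\rho_T\ge n^{((1-\alpha)^2/2-o(1))\log n}$.
\item[(ii)] In column-wise order, $|T|\le n^{\beta\log n}$ implies $\rho_T\ge n^{(1/2-\beta/4-o(1))\log n}$.
\end{itemize}
\end{theorem}

For (i), we need cliques whose nodes have more neighbors than their nearby competitors.

\begin{lemma}\label{lem:dominant}
Fix $0<\gamma<\gamma'<1$ and let $k=\lfloor(1-\gamma)L\rfloor$. Let $\mathcal E$ be the event that a uniform graph is connected, $[k]$ is a clique, $c_k\ge n^\gamma/2$, and:
\begin{equation}\label{eq:dominant}
|\mathcal N(j)\cap C_i|\le c_{i+1}-2,\qquad\forall i<k,~j\in\{i+1,\dots,k-1\}\cup C_k
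\end{equation}
Then $\PP(\mathcal E)\ge2^{-\binom k2}\cdot n^{-(\gamma'+o(1))k}$.
\end{lemma}
\begin{proof}
Let $\lambda=\sqrt{2\gamma'\ln n}$ and condition on $[k]$ being a clique. For $i=0,\dots,k-1$, expose the edges from $i$ to $C_i$ and require:
\begin{equation*}
\lambda\sqrt{c_i}\le2c_{i+1}-c_i\le(\lambda+1)\sqrt{c_i}
\end{equation*}
These requirements imply $c_i=(1+o(1))n2^{-i}$ uniformly in $i$, so $n^\gamma/2\le c_k\le3n^\gamma$. By Stirling's formula, each has conditional probability $e^{-\lambda^2/2-O(\lambda)}=n^{-\gamma'-o(1)}$. All unexposed edges remain independent fair coins.

\textbf{Case I:} $j\in C_k$. Its number of neighbors in $C_i$ is binomial with $c_i-1$ trials. By Hoeffding's inequality, Eq.~\eqref{eq:dominant} fails with probability at most $n^{-\gamma'+o(1)}$. There are at most $3kn^\gamma$ such pairs $(i,j)$.

\textbf{Case II:} $i<j<k$. The number of neighbors is $c_{j+1}$ plus a binomial with $c_i-c_j$ trials. Since $c_j\le(1/2+o(1))c_i$, its mean is at most $c_i/2+0.4\lambda\sqrt{c_i}$. Meanwhile $c_{i+1}\ge c_i/2+0.5\lambda\sqrt{c_i}$. So Eq.~\eqref{eq:dominant} fails with probability $n^{-\Omega(1)}$, and there are at most $k^2$ such pairs.

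Thus Eq.~\eqref{eq:dominant} holds with conditional probability $1-o(1)$. Discarding the disconnected graphs removes total probability $e^{-\Omega(n)}$, which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:leader}]
\textbf{Row-wise order:} Choose $\alpha<\gamma<\gamma'$ with $\gamma'$ close to $\alpha$, and take $k$ and $\mathcal E$ from Lemma \ref{lem:dominant}. The event $\mathcal E$ is $\Gamma_k$-invariant. By Proposition \ref{prop:leaders}, the number of its $\Gamma_k$-leaders is at least:
\begin{equation}\label{eq:many}
\frac{2^N}{n!}\cdot2^{((1-\gamma)(1-\gamma')-(1-\gamma)^2/2-o(1))L^2}
\end{equation}
We show that $T$ excludes few of them. Put $m=\lceil2L\rceil$ and $b=\lfloor n^\gamma/2\rfloor$.

Suppose such a leader has $A^\tau\succ A$. Then $\tau\notin\Gamma_k$. Let $i<k$ be the first node moved by $\tau$, and let $j=\tau(i)>i$. Nodes $i,\dots,n-1$ are already sorted by their adjacency to $[i]$, so permuting them cannot increase the word formed by the first $i$ rows. These rows therefore agree in $A$ and $A^\tau$. In particular, $\tau$ preserves $U=\{i,\dots,k-1\}\cup C_i$.

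By Eq.~\eqref{eq:cells}, row $i$ of the upper triangle of $A$ starts with $t=k-1-i+c_{i+1}\ge b$ ones, all in columns belonging to $U$. We obtain:
\begin{equation*}
\begin{aligned}
A^\tau\succ A&\Rightarrow A_{j,\tau(v)}=1,~\forall\,i<v\le i+t&&\longleftarrow\text{the first $i$ rows agree}\\
&\Rightarrow|\mathcal N(j)\cap C_i|\ge c_{i+1}-1&&\longleftarrow\tau(U)=U,~|U\backslash C_i|=k-i\\
&\Rightarrow j\ge k+c_k\ge m&&\longleftarrow\text{Eqs.~\eqref{eq:cells} and \eqref{eq:dominant}}
\end{aligned}
\end{equation*}
Among the pairs $\{j,\tau(v)\}$ with $i<v\le i+b$, at least $b-m$ have both nodes outside $[m]$. These pairs depend only on $\tau$, and all are edges.

In a uniform graph, this event has probability at most $2^{m-b}$. It is independent of the event that nodes $m,\dots,n-1$ are sorted by their adjacency to $[m]$, which has probability:
\begin{equation*}
\binom{2^m+n-m-1}{n-m}\cdot2^{-m(n-m)}\le\frac{(1+n2^{-m})^n}{(n-m)!}\le\frac{e\cdot n^m}{n!}
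\end{equation*}
Hence $T$ excludes at most $|T|\cdot2^{m-b}\cdot en^m\cdot2^N/n!=o(2^N/n!)$ of the leaders counted in Eq.~\eqref{eq:many}. Letting $\gamma$ and $\gamma'$ tend to $\alpha$ proves (i).

\textbf{Column-wise order:} Choose constants with $\sqrt{2\beta}<\delta<2\gamma<2$. Let $k=\lceil(1+\gamma)L\rceil$ and $t=\lceil\delta L\rceil\le k$. Let $\Gamma$ be the group preserving $[k]$ as a set. For each $\tau\in T$ with $|\tau([k])\backslash[k]|\ge t$, fix a subset $J_\tau$ of this difference with $t$ elements. Let $\mathcal E$ be the $\Gamma$-invariant event that:
\begin{itemize}
\item[(a)] $[k]$ is a clique and the graph is connected;
\item[(b)] every other clique of size $k$ has at least $t$ nodes outside $[k]$;
\item[(c)] no $J_\tau$ is a clique in any member of the $\Gamma$-orbit whose nodes $k,\dots,n-1$ are sorted by their adjacency to $[k]$.
\end{itemize}
Condition on $[k]$ being a clique. Since $\delta/2<\gamma$, property (b) fails with probability at most:
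\begin{equation*}
\sum_{1\le j<t}k^jn^j\cdot2^{-j(k-j)-\binom j2}=\sum_{1\le j<t}\bigl(kn\cdot2^{-k+(j+1)/2}\bigr)^j=o(1)
\end{equation*}
For (c), expose the edges incident to $[k]$. The probability that some $r=\lceil L\rceil$ outside nodes have identical adjacency to $[k]$ is at most $n^r2^{-k(r-1)}=o(1)$. Otherwise, each ordering of $[k]$ leaves at most $r$ candidates for each position in a sorted order. So at most $k!\cdot r^t$ node sets can occupy $J_\tau$. Their internal edges are unexposed, and (c) fails with probability at most:
\begin{equation*}
o(1)+|T|\cdot k!\cdot r^t\cdot2^{-\binom t2}\le o(1)+2^{(\beta-\delta^2/2+o(1))L^2}=o(1)
\end{equation*}
Therefore $\PP(\mathcal E)=(1-o(1))2^{-\binom k2}$.

Let $A\in\mathcal E$ be a $\Gamma$-leader, so that its nodes outside $[k]$ are sorted. Its word starts with $\binom k2$ ones. If $A^\tau\succ A$ for some $\tau\in T$, then $\tau([k])$ is a clique different from $[k]$, contradicting (b) or (c). Proposition \ref{prop:leaders} gives:
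\begin{equation*}
\rho_T\ge(1-o(1))\binom nk2^{-\binom k2}=2^{((1-\gamma^2)/2-o(1))L^2}
\end{equation*}
Letting $\gamma^2$ tend to $\beta/2$ proves (ii).
\end{proof}

\begin{remark}
On the space of all graphs, complementation gives the same bounds for constraints that select lexicographically smallest matrices.
\end{remark}

\subsection{Successor Constraints}
For a DAG, let $\mathcal S(v)$ be the set of other nodes reachable from $v$, and let $\mathcal A(v)$ be the set of other nodes that reach $v$. Theorem 4 of \citep{zm2025} states that every weakly connected DAG has an indexing with:
\begin{equation}\label{eq:succ}
\val(\mathcal S(v))\ge\val(\mathcal S(v+1)),\qquad\forall v\in[n-1]
\end{equation}
Conjecture 1 of \citep{zm2025} asserts that one can additionally require:
\begin{equation}\label{eq:anc}
\mathcal S(v)=\mathcal S(v+1)\Rightarrow\val(\mathcal A(v))\ge\val(\mathcal A(v+1)),\qquad\forall v\in[n-1]
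\end{equation}

\begin{theorem}\label{thm:succ}
The ratio of Eq.~\eqref{eq:succ} is $2^{\Omega(n)}$ on both $\mathcal G_n^{D,st}$ and $\mathcal G_n^{D,W}$.
\end{theorem}
\begin{proof}
Glue st-DAGs on $i+1$ and $j+1$ nodes by identifying the sink of the first with the source of the second. Then add any subset of the $ij$ edges from the other nodes of the first to the other nodes of the second. Call an st-DAG with at least two nodes \emph{prime} if only its source and sink are comparable to all nodes under reachability. Cutting at the nodes comparable to all others decomposes every st-DAG uniquely into primes.

Let $\sigma_m=s_{m+1}/((m+1)!\cdot2^{\binom{m+1}2})$, and define $\pi_m$ in the same way for primes. The factorials account for the choice of labels, and $\binom{i+j+1}2=\binom{i+1}2+\binom{j+1}2+ij$ accounts for the added edges. Hence:
\begin{equation*}
\sum_{m\ge0}\sigma_mx^m=\Bigl(1-\sum_{m\ge1}\pi_mx^m\Bigr)^{-1}
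\end{equation*}
Eq.~\eqref{eq:robinson} and Proposition \ref{prop:st} give $\sigma_m=\Theta(\zeta^{-m})$. The left side diverges at $x=\zeta$, so $\sum_m\pi_m\zeta^m\ge1$.

Let $\sigma_m^*$ and $\pi_m^*$ count the st-DAGs and primes on $[m+1]$ that satisfy Eq.~\eqref{eq:succ}, divided by $2^{\binom{m+1}2}$. Every isomorphism class is represented, so $\pi_m^*\ge\pi_m$. This is strict for $m=3$, because the prime formed by two parallel paths of length two has a nontrivial automorphism. Consequently, there are $m_0$ and $0<\xi<\zeta$ with $\sum_{m\le m_0}\pi_m^*\xi^m\ge1$.

Eq.~\eqref{eq:succ} places the source first and the sink last. Gluing two feasible st-DAGs in their given orders preserves it, since all nodes of the first gain the same successors. Therefore $\sigma_m^*\ge\sum_{i=1}^{m_0}\pi_i^*\sigma_{m-i}^*$ for $m\ge m_0$. All $\sigma_m^*$ are positive, so induction gives $\sigma_m^*=\Omega(\xi^{-m})$. Both spaces have $O(2^N\zeta^{-n})$ isomorphism classes, which yields $\rho=\Omega((\zeta/\xi)^n)$.
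\end{proof}

\begin{theorem}\label{thm:conj}
For every $n\ge9$, some weakly connected DAG on $n$ nodes has no indexing satisfying both Eq.~\eqref{eq:succ} and Eq.~\eqref{eq:anc}. Such DAGs form an $\Omega(1)$ fraction of all isomorphism classes of DAGs.
\end{theorem}
\begin{proof}
Let $H$ be the orientation of a $9$-cycle with nodes $x_i,y_i,z_i$ for $i\in\mathbb Z_3$ and edges:
\begin{equation*}
z_i\to y_i,\qquad y_i\to x_i,\qquad z_i\to x_{i+1}
\end{equation*}
Let $G$ be any DAG containing $H$ as an induced subgraph, in which every node outside $H$ reaches all nodes of $H$. No edge leaves $H$, so:
\begin{equation*}
\mathcal S(x_i)=\emptyset,\quad\mathcal S(y_i)=\{x_i\},\quad\mathcal S(z_i)=\{y_i,x_i,x_{i+1}\},\quad\mathcal A(x_i)\cap H=\{y_i,z_i,z_{i-1}\}
\end{equation*}
Assume a feasible indexing exists. The $x_i$ are the only sinks, so Eq.~\eqref{eq:succ} places them last. It then places all $z_i$ before all $y_j$, orders the $y_i$ like the $x_i$, and orders the $z_i$ like the $y_i$. By cyclic symmetry, assume that $x_0$ is the first sink. Then $z_0$ is the first node of $H$.

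The sets $\mathcal A(x_1)$ and $\mathcal A(x_2)$ differ in $\{y_1,y_2,z_0,z_2\}$, whose first node is $z_0\in\mathcal A(x_1)$. By Eq.~\eqref{eq:anc}, $x_1$ precedes $x_2$, and so $z_1$ precedes $z_2$. The sets $\mathcal A(x_0)$ and $\mathcal A(x_1)$ differ in $\{y_0,y_1,z_1,z_2\}$, whose first node is now $z_1\in\mathcal A(x_1)$. So $x_1$ precedes $x_0$, a contradiction.

For $n=9$, take $G=H$. For $n\ge10$, choose nine labels for $H$ and an st-DAG on the other labels. Join its sink to $z_0,z_1,z_2$, and add arbitrary edges from its remaining nodes into $H$. This gives $\binom n9\cdot s_{n-9}\cdot2^{9(n-10)}$ distinct labeled counterexamples, which is $\Omega(g_n)$ by Eq.~\eqref{eq:robinson} and Proposition \ref{prop:st}. They occupy $\Omega(g_n/n!)$ of the $(1+o(1))g_n/n!$ classes.
\end{proof}

\subsection{Discussion}
The idea of choosing $O(\log n)$ nodes of highest degree and sorting the others by their adjacency to them is due to Babai, Erd\H{o}s and Selkow \citep{bes1980}. Babai and Ku\v{c}era \citep{babai1979} obtain a much smaller failure probability by further refinement, and such algorithms can be simulated in an IP using auxiliary variables. Combining degrees with lexicographic constraints is also established practice \citep{codish2019}. The contribution of Section \ref{sec:degrees} is the count of all feasible solutions, including those on which the labeling rule fails. To our knowledge, no polynomial-size linear system in the adjacency variables was previously proved to have ratio $1+o(1)$.

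The estimates for the number of isomorphism classes that follow from Theorem \ref{thm:main} are classical \citep{harary1973,bender1988}. In the upper bound of Theorem \ref{thm:lex}, the truncated columns, read as integers and increased by one, form Cayley compositions \citep{konvalinka2014}. Their count is a binary partition number, whose order of growth goes back to Mahler \citep{mahler1940}. We gave a direct estimate instead. The first-moment bound on overlapping cliques in Theorem \ref{thm:leader} is standard \citep{bollobas1976}.

Our validity guarantee holds for every graph, but the ratio is an average. Eq.~\eqref{eq:new} leaves many indexings of a regular graph, and Theorem \ref{thm:main} does not cover sparse spaces such as molecular graphs of bounded degree. It also makes no claim about solver running times.

\section{Conclusion}\label{sec:conclusion}
This work shows that $n-1$ linear inequalities with polynomially bounded coefficients suffice to make the number of feasible graphs asymptotically equal to the number of unlabeled graphs, in all five spaces evaluated in \citep{zm2025}. The lexicographic constraints used there miss this target by a superpolynomial factor. For undirected graphs, polynomially many further row-wise or column-wise lex-leader constraints do not close the gap, and for DAGs, the conjectured ancestor constraints remove a positive fraction of the space. Open directions include (i) using distance variables to obtain ratio $1+o(1)$ on bounded-degree graphs, (ii) extending Theorem \ref{thm:leader} to every ordering of the edge variables, and (iii) deciding whether $o(n)$ inequalities can achieve bounded ratio.

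\end{document}
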